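# A Tight Analysis of Plain Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantees for $s$ random Fourier features drawn from the spectral measure give excess risk of order $1/s$ for the squared error loss and $1/\sqrt s$ for Lipschitz losses. They hardly improve when the kernel eigenvalues decay quickly. We determine how far they can be improved, with lower bounds that hold for arbitrary coefficients and upper bounds that match. The answer depends on the tails of the input distribution. For a Matérn kernel of Sobolev order $t$ on $\mathbb R^d$ and inputs with tails $\exp(-|x|^\alpha)$, the least squared error has exact order $s^{-\gamma}$, where $\gamma=\max\{1,(2t/d)(1-1/\alpha)\}$. The least absolute error has order $s^{-\gamma/2}$. For the Gaussian kernel there is a phase transition at $\alpha=1$. Below it, matching a kernel machine trained on $n$ examples with the absolute loss can take $n^{2-o(1)}$ features, although the effective dimension is polylogarithmic. We also find the exact exponent for clipped predictors with the Gaussian kernel and polynomial tails.

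**Keywords:** kernel methods, random Fourier features, lower bounds, Lipschitz continuous loss, ridge leverage scores, entire functions.

## 1. Introduction

A kernel machine trained on $n$ examples works with an $n\times n$ matrix and returns a predictor with up to $n$ terms. Random Fourier features (RFF), introduced by Rahimi and Recht (2007), replace this predictor by a combination of sinusoids with $s$ random frequencies. *Plain RFF* draws the frequencies from the spectral measure of the kernel. *Leverage weighted RFF* adapts their distribution to the inputs. For both schemes, the basic question is how large $s$ has to be.

Much is known about sufficient numbers. For excess risk $n^{-1/2}$, about $n$ plain features suffice with a Lipschitz loss (Rahimi and Recht, 2009), and $\sqrt n\log n$ with the squared error loss (Rudi and Rosasco, 2017). Li, Ton, Oglic and Sejdinovic (2021) treat both losses together. With about $1/\lambda$ plain features, their bounds contain a term $\lambda$ for the squared error loss and $\sqrt\lambda$ for Lipschitz losses. Rates near $1/n$ then call for about $n$ and $n^2$ features, and they single out $\sqrt\lambda$ as the obstacle. With leverage weights, $1/\lambda$ is replaced by the effective dimension, as in Bach (2017). However, their algorithm for approximating the weights starts from a plain pool of size about $1/\lambda$. Later work removes the logarithm (Lanthaler and Nelsen, 2023), exploits regularity in classification (Li, 2021), and covers misspecified targets (Wang, 2026). On bounded domains, Ming and Yu (2025, 2026) show that spans of random sinusoids can converge far faster than Monte Carlo averages.

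Less is known about necessary numbers. The lower bound of Bach (2017) comes from the eigenvalues and applies to every sampling scheme, so it cannot separate plain from weighted sampling. Avron et al. (2017) separate the two for spectral approximation of a Gram matrix. Failure of spectral approximation, however, leaves open that other coefficients on the same features predict well. The precise risk formulas of Mei et al. (2022) and Defilippis et al. (2024) concern ridge regression under high-dimensional or concentration assumptions on the features.

We determine the best risk available in the span of plain features, in any fixed dimension. Our contributions are as follows.

- For Matérn kernels we find this risk up to constant factors (Theorem 1). As the input tails become lighter, its exponent runs through the whole interval from the Monte Carlo exponent up to that of leverage sampling, while the eigenvalue decay stays the same. With Gaussian inputs and $t\ge d$, plain RFF needs the *square* of the effective dimension.
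- For the Gaussian kernel we find three regimes (Theorem 2). With tails heavier than exponential, all four feature counts of Li et al. (2021), namely $\sqrt n$ and $n$ for slow rates and $n$ and $n^2$ for fast rates, are necessary up to factors $n^{o(1)}$. With Gaussian inputs, order $\log^dn$ features are necessary and sufficient.
- Clipping the predictions does not remove the obstruction when the tails are polynomial. For the Gaussian kernel and inputs with tail index $a\ge1$, the least clipped squared error is $s^{-\max\{1,a/d\}+o(1)}$ (Theorem 3).
- The lower bounds allow any regularizer and any amount of data. They also bound the pool size of every method that selects and reweights features from a plain pool.

## 2. Background

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. The product $z\cdot z'=\sum_iz_iz_i'$ is bilinear, also on $\mathbb C^d$. Positive constants $c,C$ may change from line to line. They may depend on $d$, the kernel and the input distribution, but not on $s$ or $n$. The symbol $\asymp$ means equality up to such constants, and $s$ is always sufficiently large.

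### 2.1 Supervised Learning with Kernels

Let $k(x,x')=\int e^{iv\cdot(x-x')}p(v)\,dv$, where $p$ is an even probability density, and let $\tau$ be the measure with density $p$. The reproducing kernel Hilbert space $\mathcal H$ consists of the functions
$$
f(x)=\int g(v)e^{iv\cdot x}\,d\tau(v),\qquad g(-v)=\overline{g(v)},\qquad \|f\|_{\mathcal H}=\|g\|_{L_2(d\tau)}<\infty. \tag{1}
$$
In particular, $|f(x)|\le\|f\|_{\mathcal H}$. The inputs have density $\rho$, and $\|\cdot\|_q$ is the norm of $L_q(\rho)$ for $q\in\{1,2\}$.

For the lower bounds it suffices to consider $y=f(x)+\varepsilon$ with $\|f\|_{\mathcal H}\le1$. The noise $\varepsilon$ is independent of $x$ and equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Under the squared error loss, a predictor $\tilde f$ has excess risk $\|\tilde f-f\|_2^2$. Under the absolute loss, its excess risk lies between $\frac12\|\tilde f-f\|_1$ and $\|\tilde f-f\|_1$. In both cases $f$ minimizes the risk, and on the unit ball of $\mathcal H$ the quantity $\|\tilde f-f\|_2^2$ is at most four times the excess risk. This is the low noise condition B.2 of Li et al. (2021).

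Let $\lambda_i$ be the eigenvalues of the kernel integral operator on $L_2(\rho)$. The effective dimension is $d_\lambda=\sum_i\lambda_i/(\lambda_i+\lambda)$. For either loss, empirical risk minimization over the unit ball has expected excess risk $O(r^*+1/n)$, where $r^*>0$ solves $r=C(n^{-1}\sum_i\min\{r,\lambda_i\})^{1/2}$ (Bartlett et al., 2005, Corollary 5.3 and Theorem 6.5). Since $\sum_i\min\{r,\lambda_i\}\le2rd_r$, this risk is
$$
O\big(\lambda+(1+d_\lambda)/n\big)\quad\text{for every }\lambda>0. \tag{2}
$$

### 2.2 Random Fourier Features

Plain RFF draws $v_1,\dots,v_s$ independently from $p$ and selects a predictor from
$$
\tilde{\mathcal H}_s=\operatorname{span}\{\cos(v_j\cdot x),\ \sin(v_j\cdot x):j\le s\}.
$$
This space also contains the features with random phases. We study
$$
\mathcal E_q(s)=\sup_{\|f\|_{\mathcal H}\le1}\ \mathbb E\inf_{\tilde f\in\tilde{\mathcal H}_s}\|f-\tilde f\|_q^q .
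$$
The target is fixed before the frequencies are drawn, and the coefficients are unrestricted. We define $\mathcal E_q^{\rm clip}(s)$ by replacing $\tilde f$ inside the norm with $[\tilde f]=\max\{-1,\min\{1,\tilde f\}\}$. The Monte Carlo choice $\tilde f=\operatorname{Re}\,s^{-1}\sum_jg(v_j)e^{iv_j\cdot x}$ and Jensen's inequality give
$$
\mathcal E_1(s)^2\le\mathcal E_2(s)\le1/s,\qquad \mathcal E_q^{\rm clip}(s)\le\mathcal E_q(s). \tag{3}
$$

Every learner with output in $\tilde{\mathcal H}_s$ has worst case expected excess risk at least $\mathcal E_2(s)$ for the squared error loss, and at least $\mathcal E_1(s)/2$ for the absolute loss. Conversely, take any estimator in the unit ball of $\mathcal H$ that is independent of the frequencies and has expected excess risk $\epsilon$. Its best approximation from $\tilde{\mathcal H}_s$ has expected excess risk $O(\epsilon+\mathcal E_q(s))$. Thus $\mathcal E_q$ determines how many plain features a predictor needs in order to match a kernel machine.

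For comparison, $5d_\lambda\log(16d_\lambda/\delta)$ leverage weighted features approximate the whole unit ball with squared error at most $4\lambda$, with probability $1-\delta$ (Bach, 2017, Proposition 1).

### 2.3 Polynomials and Entire Functions

We use three classical results.

**Lemma 1** (Remez and Bernstein inequalities; see Brudnyi and Ganzburg, 1973, for the first). *Let $Q$ be a real polynomial on $\mathbb R^d$ of degree at most $m$. For $S\subset\mathbb B$ of positive volume and $z\in\mathbb C^d$,*
$$
\sup_{\mathbb B}|Q|\le\Big(\frac{4d\operatorname{vol}\mathbb B}{\operatorname{vol}S}\Big)^m\sup_S|Q|,\qquad |Q(z)|\le\big(C_d(1+|z|)\big)^m\sup_{\mathbb B}|Q|.
$$
*Here and below, $C_d$ depends only on $d$.*

**Lemma 2** (Blumer et al., 1989). *For each $\eta>0$ there is $C_\eta$ with the following property. Given a family of sets of VC dimension at most $V$, an i.i.d. sample of size at least $C_\eta(V+\log(1/\delta))$ meets every member of measure at least $\eta$, with probability at least $1-\delta$.*

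We apply this only to positivity sets, within a fixed ball, of polynomials of degree at most $m$. For these, $V\le\binom{m+d}d$.

**Lemma 3** (Gelfand and Shilov, 1968, Chapter IV, §§2 and 8). *For every $\beta>1$ there is an entire function $\phi$ on $\mathbb C$ with $\phi(0)=1$ and*
$$
|\phi(z)|\le C\exp\big(-c|\operatorname{Re}z|^\beta+C|\operatorname{Im}z|^\beta\big).
$$

For $\beta=2$ one can take $\phi(z)=e^{-z^2}$.

## 3. Theoretical Analysis

We treat linear predictors first (Section 3.1) and clipped predictors second (Section 3.2). A kernel is of *Matérn type* with order $t>d/2$ if $p(v)\asymp(1+|v|)^{-2t}$. The *Gaussian kernel* has $p(v)=(2\pi)^{-d/2}e^{-|v|^2/2}$, and other bandwidths follow by rescaling the inputs. The input density satisfies one of two assumptions.

- **T.1** There are $\alpha,b_1,b_2>0$ such that $ce^{-b_1|x|^\alpha}\le\rho(x)\le Ce^{-b_2|x|^\alpha}$.
- **T.2** There is $a\ge1$ such that $\rho(x)\asymp(1+|x|)^{-d-a}$.

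Nondegenerate Gaussian distributions and their finite mixtures satisfy T.1 with $\alpha=2$. Student distributions with $a\ge 1$ degrees of freedom satisfy T.2. The following standard estimates, proved in Appendix A, give the benchmark set by leverage sampling.

**Proposition 1.** *Let $\lambda\to0$. For a kernel of Matérn type under T.1, $d_\lambda\asymp\lambda^{-d/(2t)}$ for every $\alpha$. For the Gaussian kernel, $d_\lambda=O(\log^{d+d/\alpha}(1/\lambda))$ under T.1, and $d_\lambda=O(\lambda^{-d/(d+a)}\log^d(1/\lambda))$ under T.2.*

### 3.1 Learning with Linear Predictors

#### 3.1.1 Kernels of Matérn Type

**Theorem 1.** *Let $k$ be of Matérn type with order $t$, assume T.1, and put*
$$
\gamma=\max\Big\{1,\ \frac{2t}d\Big(1-\frac1\alpha\Big)\Big\}.
$$
*Then*
$$
\mathcal E_2(s)\asymp s^{-\gamma}\qquad\text{and}\qquad\mathcal E_1(s)\asymp s^{-\gamma/2}.
$$
*Moreover, for every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for every large $s$, some deterministic $f$ in the unit ball of $\mathcal H$ satisfies $\inf_{\tilde f\in\tilde{\mathcal H}_s}\|f-\tilde f\|_1\ge c_\delta s^{-\gamma/2}$ with probability at least $1-\delta$.*

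The order of $d_\lambda$ does not depend on $\alpha$, whereas $\gamma$ takes every value in $[1,2t/d)$. For each polynomial eigenvalue decay, therefore, no guarantee that uses only this decay can improve on the order in (3).

A simple extremal example is the Laplace kernel $e^{-|x-x'|}$ with standard Gaussian inputs. Here $t=(d+1)/2$, so $\gamma=1$ in every dimension. Excess risk $n^{-1/2}$ requires order $\sqrt n$ features for the squared error loss and order $n$ for the absolute loss.

**Corollary 1.** *In the setting of Theorem 1, let $\lambda=n^{-2t/(2t+d)}$. For the squared error loss, order $\lambda^{-1/\gamma}$ plain features are necessary and sufficient for the kernel learning rate $O(\lambda)$. With Gaussian inputs, this number is of order $\min\{1/\lambda,\ d_\lambda^2\}$.*

*Proof.* By (2) and Proposition 1, the kernel estimator has risk $O(\lambda)$. Apply Theorem 1 and the reduction in Section 2.2. For $\alpha=2$ we have $1/\gamma=\min\{1,d/t\}$. ∎

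#### 3.1.2 The Gaussian Kernel

**Theorem 2.** *For the Gaussian kernel under T.1 and $q\in\{1,2\}$,*
$$
\log\frac1{\mathcal E_q(s)}=\begin{cases}\frac q2\log s+O(\sqrt{\log s}),&0<\alpha<1,\\[2pt]\Theta(\log^2s),&\alpha=1,\\[2pt]\Theta\big(s^{2(1-1/\alpha)/d}\big),&1<\alpha\le2.\end{cases}
$$

The effective dimension is polylogarithmic in all three cases. In the first, even this does not let plain features improve on the Monte Carlo exponent.

**Corollary 2.** *Take the Gaussian kernel under T.1 with $\alpha<1$. Empirical risk minimization over the unit ball has excess risk $n^{-1}(\log n)^{O(1)}$ for both losses. A learner that attains this rate in $\tilde{\mathcal H}_s$ needs $s\ge n^{1-o(1)}$ for the squared error loss and $s\ge n^{2-o(1)}$ for the absolute loss. For the rate $n^{-1/2}$ it needs $n^{1/2-o(1)}$ and $n^{1-o(1)}$ features, respectively. The same bounds hold for the pool size in Algorithm 1 of Li et al. (2021).*

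*Proof.* The first claim follows from (2) and Proposition 1 with $\lambda=1/n$. The lower bounds follow from Theorem 2. Resampling and reweighting a pool of $s$ plain features yields a subspace of $\tilde{\mathcal H}_s$. ∎

### 3.2 Learning with Clipped Predictors

A linear predictor can be very large on rare inputs, and clipping limits the damage. The next theorem measures how much this helps.

**Theorem 3.** *For the Gaussian kernel under T.2 and $q\in\{1,2\}$,*
$$
\mathcal E_q^{\rm clip}(s)=s^{-\max\{q/2,\ a/d\}+o(1)}.
$$

For Student inputs with at most $d$ degrees of freedom, excess squared error $n^{-1/2}$ thus needs $n^{1/2-o(1)}$ features even after clipping. The quadratic gap between the two losses is fully present for $a\le d/2$ and disappears for $a\ge d$. Table 1 collects the results.

| Kernel | Inputs | Squared error loss | Absolute loss | Bound on $d_\epsilon$ |
|---|---|---|---|---|
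| Matérn | $\alpha>0$ | $\Theta(\epsilon^{-1/\gamma})$ | $\Theta(\epsilon^{-2/\gamma})$ | $\epsilon^{-d/(2t)}$ |
| Gaussian | $\alpha<1$ | $\epsilon^{-1+o(1)}$ | $\epsilon^{-2+o(1)}$ | $L^{d+d/\alpha}$ |
| Gaussian | $\alpha=1$ | $e^{\Theta(\sqrt L)}$ | $e^{\Theta(\sqrt L)}$ | $L^{2d}$ |
| Gaussian | $1<\alpha\le2$ | $\Theta(L^{d\alpha/(2\alpha-2)})$ | $\Theta(L^{d\alpha/(2\alpha-2)})$ | $L^{d+d/\alpha}$ |
| Gaussian, clipped | T.2 | $\epsilon^{-\min\{1,d/a\}+o(1)}$ | $\epsilon^{-\min\{2,d/a\}+o(1)}$ | $\epsilon^{-d/(d+a)}L^d$ |

*Table 1: The number of plain features necessary and sufficient for approximation error $\epsilon$, where $L=\log(1/\epsilon)$.*

## 4. Proofs

By (3), Theorems 1 and 2 require only upper bounds on $\mathcal E_2$ and lower bounds on $\mathcal E_1$. For $\alpha>1$ we write $\beta=\alpha/(\alpha-1)$.

### 4.1 Proof of Theorem 1

We need three lemmas, proved in Appendices B, C and D. The first shows that low frequencies can imitate higher ones.

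**Lemma 4.** *Fix $r\in(0,1]$. There is $c>0$ such that, for $m=\lfloor cs^{1/d}\rfloor$, the following holds with probability at least $1-e^{-m}$. For every $R\ge r$ and every complex measure $\mu$ on $R\mathbb B$ of total variation at most one, there are $w_j\in\mathbb C$ with*
$$
\Big|\int e^{iv\cdot x}d\mu(v)-\sum_jw_je^{iv_j\cdot x}\Big|\le\Big(\frac{C_dR|x|}m\Big)^m\qquad(x\in\mathbb R^d).
$$

The second reduces lower bounds to the construction of a test function. We call $\psi:\mathbb R^d\to\mathbb C$ a *$D$-certificate at $\xi\in\mathbb R^d$* if $|\psi|\le D\rho$ and the transform $F(v)=\int\psi(x)e^{iv\cdot x}dx$ satisfies
$$
F(\xi)=1,\qquad|F(-\xi)|\le\tfrac12,\qquad F(\pm v_j)=0\quad(j\le s).
$$

**Lemma 5.** *Assume T.1. For every $D>0$ and $\xi$ there is a deterministic $f$ in the unit ball of $\mathcal H$ such that, whenever a $D$-certificate at $\xi$ exists,*
$$
\inf_{\tilde f\in\tilde{\mathcal H}_s}\|f-\tilde f\|_1\ge c_D\inf_{|v-\xi|\le1}\sqrt{p(v)}.
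$$
*The constant $c_D>0$ does not depend on $\xi$ or $s$.*

The third is the main construction. It gives an entire function of slow growth that vanishes at all sampled frequencies.

**Lemma 6.** *Let $k$ be Gaussian or of Matérn type, and fix $\beta>1$ and $\eta,\delta\in(0,1)$. There is $A\ge1$ with the following property. Let $s$ be large and let $\xi$ be a deterministic point whose norm $R=|\xi|$ satisfies*
$$
R\ge As^{1/(\beta d)},\qquad s\sup_{|v|\ge R/2}p(v)\le1/A. \tag{4}
$$
*Then, with probability at least $1-\delta$, there is an entire function $G$ on $\mathbb C^d$ with*
$$
G(\xi)=1,\qquad G(v_j)=0\quad(j\le s),\qquad|G(\xi+z)|\le4e^{\eta|z|^\beta}\quad(z\in\mathbb C^d).
$$

*Proof of Theorem 1.* **Upper bound.** Let $\|f\|_{\mathcal H}\le1$, and let $f_R$ be the part of the integral (1) over $|v|\le R$. Plancherel's theorem gives
$$
\|f-f_R\|_2^2\le(2\pi)^d\|\rho\|_\infty\int_{|v|>R}|g|^2p^2\,dv\le C\sup_{|v|>R}p(v). \tag{5}
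$$
The measure $g\,d\tau$ has total variation at most one, so Lemma 4 with $r=1$ applies to $f_R$. The real part of the resulting sum lies in $\tilde{\mathcal H}_s$. Under T.1,
$$
\big\||x|^m\big\|_2\le(Cm^{1/\alpha})^m. \tag{6}
$$
Suppose $\alpha>1$, and take $R=cm^{1/\beta}$ with $c$ small. Then $f_R$ is approximated within $e^{-m}$ in $L_2(\rho)$. Using $\tilde f=0$ on the exceptional event, we obtain
$$
\mathcal E_2(s)\le Ce^{-m}+C\sup_{|v|>cm^{1/\beta}}p(v),\qquad m\asymp s^{1/d}. \tag{7}
$$
For a kernel of Matérn type, this is $O(s^{-2t/(\beta d)})$. Together with (3), it proves the upper bound for all $\alpha$.

**Lower bound for $\alpha>1$.** Put $\Phi(z)=\prod_i\phi(\sigma z_i)$, with $\phi$ from Lemma 3 and $\sigma>0$ to be fixed. Let $\xi$ satisfy (4). Apply Lemma 6, with failure probability $\delta/2$, to $(v_j)$ and to $(-v_j)$, which has the same distribution. Call the resulting functions $G_+$ and $G_-$, and define
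$$
F(v)=G_+(v)\,G_-(v)\,\Phi(v-\xi).
$$
If $\eta$ is a small enough multiple of $\sigma^\beta$, then
$$
|F(\xi+z)|\le C\exp\big(-c\sigma^\beta|\operatorname{Re}z|^\beta+C\sigma^\beta|\operatorname{Im}z|^\beta\big), \tag{8}
$$
with $c,C$ independent of $\sigma$. Let $\psi(x)=(2\pi)^{-d}\int F(v)e^{-iv\cdot x}dv$. By (8), the integration can be moved to $\mathbb R^d+iy$ for any $y\in\mathbb R^d$. This gives
$$
|\psi(x)|\le C_\sigma\exp\big(y\cdot x+C\sigma^\beta|y|^\beta\big).
$$
Choose $y$ opposite to $x$, of length $2b_1|x|^{\alpha-1}$. The exponent becomes $(-2b_1+C(2b_1\sigma)^\beta)|x|^\alpha$. We fix $\sigma$ so that this is at most $-b_1|x|^\alpha$, which also fixes $\eta$ and $A$.

Now $|\psi|\le D\rho$ for a constant $D$, and $F$ is the transform of $\psi$ by Fourier inversion. We have $F(\xi)=1$ and $F(\pm v_j)=0$. For large $s$, (8) gives $|F(-\xi)|\le\frac12$. Thus, *for either kernel, (4) implies that a $D$-certificate at $\xi$ exists with probability at least $1-\delta$.*

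For a kernel of Matérn type, (4) holds when $R$ is a large multiple of $\max\{s^{1/(\beta d)},s^{1/(2t)}\}$. Lemma 5 then gives the lower bound $c_\delta R^{-t}\asymp s^{-\gamma/2}$. Taking $\delta=\frac12$ bounds $\mathcal E_1(s)$.

**Lower bound for $\alpha\le1$.** Choose $\alpha'>1$ with $(2t/d)(1-1/\alpha')\le1$. Then $\rho(x)\ge ce^{-b_1|x|^{\alpha'}}$. The construction of the certificate used only this lower bound on $\rho$. It therefore applies with $\alpha'$ and yields $c_\delta s^{-1/2}$. ∎

### 4.2 Proof of Theorem 2

Put $W=\sqrt{2\log s}+1$. A Gaussian tail bound gives
$$
\mathbb P\big(\max_j|v_j|>W\big)\le CsW^de^{-W^2/2}=o(1). \tag{9}
$$
We write $e_1$ for the first coordinate vector.

**The case $1<\alpha\le2$.** Since $2/\beta\le1$, (7) gives $\mathcal E_2(s)\le\exp(-cs^{2/(\beta d)})$. Condition (4) holds with $R=As^{1/(\beta d)}$. The certificate of Section 4.1 and Lemma 5 give $\mathcal E_1(s)\ge\exp(-Cs^{2/(\beta d)})$.

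**The case $\alpha<1$.** The upper bound is (3). For the lower bound we use the construction of Ingham (1934). Fix $\alpha'\in(\alpha,1)$, write $\operatorname{sinc}u=(\sin u)/u$, and let $\psi_0$ be the probability density proportional to
$$
\prod_{i\le d}\ \prod_{l\ge1}\operatorname{sinc}^2\big(\sigma l^{-1/\alpha'}x_i\big).
$$
Since $\sum_ll^{-1/\alpha'}<\infty$, its Fourier transform is supported in $\mathbb B$ when $\sigma$ is small. For each $i$, at least $\lfloor(\sigma|x_i|/2)^{\alpha'}\rfloor$ factors are at most $\frac14$. Hence $\psi_0(x)\le Ce^{-c|x|^{\alpha'}}\le D\rho(x)$.

If $\max_j|v_j|\le W$, then $\psi_0(x)e^{-i\xi\cdot x}$ is a $D$-certificate at $\xi=(W+2)e_1$. Therefore
$$
\mathcal E_1(s)\ge ce^{-(W+3)^2/4}\ge s^{-1/2}e^{-C\sqrt{\log s}}.
$$

**The case $\alpha=1$, lower bound.** Let $\sigma=\pi/(4b_1)$, $R=W+\log(8s)/(2\sigma)$ and $\xi=Re_1$. Consider the Blaschke product
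$$
G(v)=\prod_{j\le s}\tanh\big(\sigma(v-v_j)\cdot e_1\big)\,\tanh\big(\sigma(v+v_j)\cdot e_1\big).
$$
It is holomorphic for $|\operatorname{Im}v|<2b_1$ and has modulus at most one for $|\operatorname{Im}v|\le b_1$. If $\max_j|v_j|\le W$, the inequality $\tanh u\ge1-2e^{-2u}$ gives $G(\xi)\ge(1-\frac1{4s})^{2s}\ge\frac12$.

Put $F(v)=e^{-(v-\xi)\cdot(v-\xi)}G(v)/G(\xi)$. A contour shift as in Section 4.1, now with $|y|=b_1$, bounds the inverse transform of $F$ by $Ce^{-b_1|x|}$. It is thus a $D$-certificate at $\xi$ for a constant $D$. Lemma 5 gives $\mathcal E_1(s)\ge e^{-C\log^2s}$.

**The case $\alpha=1$, upper bound.** Let $\Pi$ be the orthogonal projection of complex $L_2(\rho)$ onto the complex span of $\tilde{\mathcal H}_s$. Apply Lemma 4 to point masses, with $R=r$ a small constant. By (6), on the event of that lemma,
$$
\|(I-\Pi)e^{iv\cdot x}\|_2\le e^{-m}\qquad(|v|\le r).
$$
Fix a unit vector $\theta$. The function $\zeta\mapsto\log\|(I-\Pi)e^{i\zeta\theta\cdot x}\|_2$ is subharmonic and at most $C$ on the strip $|\operatorname{Im}\zeta|<b_2/4$. On $[-r,r]$ it is at most $-m$.

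Let $\omega$ be the harmonic measure of $[-r,r]$ in the strip slit along this segment, with $\omega=1$ on the segment. By the maximum principle, the function is at most $C-m\omega(\zeta)$. Harnack's inequality along the real axis gives $\omega(\zeta)\ge ce^{-C|\zeta|}$ for real $\zeta$. Hence, for $R=c\log m$ with $c$ small,
$$
\|(I-\Pi)e^{iv\cdot x}\|_2\le Ce^{-\sqrt m}\qquad(|v|\le R).
$$
Integrating against $g\,d\tau$ gives the same bound for $\|(I-\Pi)f_R\|_2$. By (5), $\mathcal E_2(s)\le e^{-c\log^2s}$. ∎

### 4.3 Proof of Theorem 3

We first limit how large a predictor can be on the set where it is clipped. The proof is in Appendix E.

**Lemma 7.** *For the Gaussian kernel, the following holds with probability $1-o(1)$. We have $\max_j|v_j|\le W$, and every $\tilde f\in\tilde{\mathcal H}_s$ with $|\tilde f|\le1$ on at least half the volume of $\mathbb B$ satisfies*
$$
\sup_{\mathbb R^d}|\tilde f|\le\exp(Cs^{1/d}\log s).
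$$

*Proof of Theorem 3.* **Upper bound.** Apply Lemma 4 to $f_R$ with $r=1$ and $R=\log s$. The error is at most $e^{-m}$ for $|x|\le T=m/(eC_dR)$. The term (5) is smaller than every power of $s$. Clipping does not increase the pointwise distance to $f$, and makes it at most $2$. Since $\mathbb P(|x|>T)\le CT^{-a}$, we obtain $\mathcal E_q^{\rm clip}(s)\le Cs^{-a/d}\log^as$. The bound $s^{-q/2}$ is (3).

**Lower bound.** Let $U=(W+3)e_1+\mathbb B$ and
$$
f(x)=\tau(U)^{-1/2}\int_U\cos(v\cdot x)\,d\tau(v).
$$
Then $\|f\|_{\mathcal H}\le1$ and $|f|\le f(0)=\sqrt{\tau(U)}=s^{-1/2+o(1)}\le\frac12$. We work on the event of Lemma 7. Fix any $\tilde f\in\tilde{\mathcal H}_s$, and put
$$
\Delta=|f-[\tilde f]|,\qquad\epsilon=\|\Delta\|_q^q,\qquad Z=\{x:|\tilde f(x)|>1\}.
$$
On $Z$ we have $\Delta\ge\frac12$, so $\int_Z\rho\le4\epsilon$. We may assume that $\epsilon$ is below a small constant. Then $Z$ covers less than half of $\mathbb B$, and Lemma 7 applies to $\tilde f$.

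*Step 1: a test function on a line.* Let $h=1/(W+4)$. Consider a line $u\mapsto b+u\theta$ with $|b|\le h$, $|\theta|=1$ and $|\theta-e_1|\le h$. In Steps 1 and 2 we regard $f$, $\tilde f$ and $\Delta$ as functions of $u$. For $v\in U$ we have $|v\cdot b|\le1$ and $v\cdot\theta-W\in[1,4]$.

Fix an integer $N\ge a+1$ and let
$$
\chi(u)=(2\pi)^{-1}e^{iWu}(1-iu)^{-N}.
$$
Fourier inversion gives $\int e^{-iyu}\chi(u)\,du=\pi_N(y-W)$, where $\pi_N(y)=y^{N-1}e^{-y}\mathbf 1_{y>0}/(N-1)!$ is the Gamma density. Thus, for $v\in U$,
$$
\int\cos(v\cdot b+u\,v\cdot\theta)\,\chi(u)\,du=\tfrac12e^{-iv\cdot b}\,\pi_N(v\cdot\theta-W).
$$
The real part is at least a positive constant, so $|\int f\chi\,du|\ge cf(0)$.

*Step 2: damping the clipped values.* Let $d\nu=du/(\pi(1+u^2))$ and $J=\int\log^+|\tilde f|\,d\nu$. Let $\Psi$ be the outer function on the upper half-plane with boundary modulus $1/\max\{1,|\tilde f|\}$ and $\Psi(i)>0$ (Garnett, 1981, Chapter II). It is holomorphic, satisfies $|\Psi|\le1$, and has $\int\Psi\,d\nu=\Psi(i)=e^{-J}$. Consequently,
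$$
\int|1-\Psi|^2d\nu\le2-2e^{-J}\le2J.
$$
The function $\tilde f(u)e^{iWu}$ has only nonnegative frequencies, so it is bounded on the upper half-plane. Since $N\ge2$, the product $\tilde f\Psi\chi$ lies in the Hardy space $H^1$, and its integral over $\mathbb R$ vanishes. Hence
$$
\int f\chi\,du=\int f(1-\Psi)\chi\,du+\int(f-\tilde f)\Psi\chi\,du.
$$
Outside $Z$ we have $|f-\tilde f||\Psi|=\Delta$. On $Z$ we have $|f-\tilde f||\Psi|\le\frac32\le3\Delta$. As $|\chi|\,du\le\frac12d\nu$, Step 1 and the Cauchy–Schwarz inequality give
$$
cf(0)\le f(0)\sqrt J+3\int\Delta|\chi|\,du. \tag{10}
$$

*Step 3: averaging over lines.* Draw $b$ and $\theta$ independently and uniformly from their allowed ranges. For measurable $\varphi\ge0$ and $l\in\{2,N\}$,
$$
\mathbb E_{b,\theta}\int\frac{\varphi(b+u\theta)}{(1+|u|)^l}\,du\le CW^{2d}\int\frac{\varphi(x)}{(1+|x|)^{d-1+l}}\,dx. \tag{11}
$$
Indeed, the joint density of $(b,\theta)$ is at most $CW^{2d}$. Polar coordinates around $b$ contribute the factor $|x-b|^{1-d}$, and $\int_{\mathbb B}|x-b|^{1-d}db\le C(1+|x|)^{1-d}$.

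By (11) and T.2, the average of $\int\Delta|\chi|\,du$ is at most $CW^{2d}\|\Delta\|_1\le CW^{2d}\epsilon^{1/q}$. Next, splitting at $|x|=T$ and using $a\ge1$,
$$
\int_Z(1+|x|)^{-d-1}dx\le C\inf_{T\ge1}\big(T^{a-1}\epsilon+T^{-1}\big)\le C\epsilon^{1/a}.
$$
Lemma 7 and (11) therefore give $\mathbb E_{b,\theta}J\le CW^{2d}s^{1/d}(\log s)\,\epsilon^{1/a}$. Averaging (10) and dividing by $f(0)$, we find
$$
c\le\big(W^{2d}s^{1/d}(\log s)\,\epsilon^{1/a}\big)^{1/2}+W^{2d}\epsilon^{1/q}/f(0).
$$
One of the two terms is at least $c/2$. Thus $\epsilon\ge s^{-a/d-o(1)}$ or $\epsilon\ge s^{-q/2-o(1)}$, uniformly in $\tilde f$. ∎

## 5. Discussion

As general guarantees, the plain sampling bounds of Li et al. (2021) have the right exponents for both losses, and so does the pool size in their algorithm. This remains true under their low noise condition and with polylogarithmic effective dimension. An improvement needs further information about the problem, and our theorems quantify what information about the input tails is worth.

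The exponent $1-1/\alpha$ and the threshold $\alpha=1$ are familiar from weighted polynomial approximation (Lubinsky, 2007). Bun and Steinke (2015) used this threshold to prove limits for polynomial regression. Koehler and Wu (2025) derive polynomial approximation rates by propagating smallness of the Fourier transform of the residual, and our upper bound for $\alpha=1$ follows the same idea. That random sinusoids can imitate polynomials also underlies Ming and Yu (2025).

Lower bounds for polynomials do not transfer to $\tilde{\mathcal H}_s$, which for Matérn kernels contains frequencies at many scales. Lemma 6 supplies the missing step. It is a multivariate version of the Weierstrass product in which $N$ random zeros cost degree about $N^{1/d}$. Outer functions are a classical tool in weighted approximation (Koosis, 1988). Here they handle a clipping set that depends on the predictor.

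The results have several limits.

- Constants depend on the dimension.
- The upper bounds that beat Monte Carlo may use very large coefficients. They concern the size of a predictor, and we do not claim them for ridge regression with the usual penalty.
- The lower bounds of Theorems 1 and 2 use the far tails of the inputs and need not survive clipping. Theorem 3 resolves this for the Gaussian kernel, but we do not know the clipped exponent for Matérn kernels.
- The Lipschitz lower bounds use the absolute loss. They rule out better guarantees for the class of Lipschitz losses, while particular losses, such as the hinge or logistic loss, may behave better.

## Appendix A. Proof of Proposition 1

We have $d_\lambda=\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}$ for $\Sigma=\int k(x,\cdot)\otimes k(x,\cdot)\,\rho(x)\,dx$. This trace is monotone and subadditive in the positive operator $\Sigma$.

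Tile $\mathbb R^d$ by unit cubes $S$, and put $\rho_S=\sup_S\rho$. By shift invariance, the kernel has the same eigenvalues $\mu_i$ for Lebesgue measure on each cube. They satisfy $\mu_i\asymp i^{-2t/d}$ for Matérn type (Widom, 1963) and $\mu_i\le Ce^{-ci^{1/d}}$ for the Gaussian kernel (Belkin, 2018). Therefore
$$
d_\lambda\le\sum_S\sum_i\min\{1,\rho_S\mu_i/\lambda\}.
$$
The inner sum is at most $C(\rho_S/\lambda)^{d/(2t)}$ in the first case and $C\min\{1,\rho_S/\lambda\}\log^d(1/\lambda)$ in the second. Summing over $S$ under T.1 or T.2 gives the upper bounds. Restricting $\rho$ to one cube gives the lower bound for Matérn type. ∎

## Appendix B. Proof of Lemma 4

Let $Q$ be a real polynomial of degree at most $m$ with $\sup_{r\mathbb B}|Q|=1$. By Lemma 1, $|Q|>(9d)^{-m}$ on at least half of $r\mathbb B$. Hence one of the two sets $\{v\in r\mathbb B:\pm Q(v)-(9d)^{-m}>0\}$ has $\tau$-measure at least $\frac14\operatorname{vol}(r\mathbb B)\inf_{r\mathbb B}p$.

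For small $c$, Lemma 2 shows that the sample meets all such sets with probability at least $1-e^{-m}$. On this event, every complex polynomial of degree at most $m$ satisfies
$$
\sup_{r\mathbb B}|Q|\le2(9d)^m\max_{|v_j|\le r}|Q(v_j)|.
$$
By Lemma 1, it follows that $|\int Q\,d\mu|\le(C_dR/r)^m\max_{|v_j|\le r}|Q(v_j)|$. The Hahn–Banach theorem gives weights $w_j$, which vanish unless $|v_j|\le r$, such that
$$
\sum_j|w_j|\le(C_dR/r)^m,\qquad\int Q\,d\mu=\sum_jw_jQ(v_j)\quad(\deg Q\le m).
$$
Take $Q(v)=\sum_{l<m}(iv\cdot x)^l/l!$, which differs from $e^{iv\cdot x}$ by at most $(e|v||x|/m)^m$. The error in the lemma is then at most
$$
(eR|x|/m)^m+(C_dR/r)^m(er|x|/m)^m,
$$
which has the stated form. ∎

## Appendix C. Proof of Lemma 5

Let $U$ be the ball around $\xi$ of radius $\min\{1,(8D\,\mathbb E|x|)^{-1}\}$, and let
$$
f(x)=\tau(U)^{-1/2}\int_U\cos(v\cdot x)\,d\tau(v).
$$
This is (1) with $g=(\mathbf 1_U+\mathbf 1_{-U})/(2\sqrt{\tau(U)})$, so $\|f\|_{\mathcal H}\le1$.

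Given a certificate, put $H(v)=\frac12\operatorname{Re}(F(v)+F(-v))$. Then $H(\xi)\ge\frac14$, and $H$ has Lipschitz constant at most $D\,\mathbb E|x|$. So $H\ge\frac18$ on $U$. Every $\tilde f\in\tilde{\mathcal H}_s$ has $\int\tilde f\psi\,dx=0$, whence
$$
D\|f-\tilde f\|_1\ge\operatorname{Re}\int f\psi\,dx=\tau(U)^{-1/2}\int_UH\,d\tau\ge\tfrac18\sqrt{\tau(U)}.
$$
The radius of $U$ does not depend on $\xi$ or $s$, and the claim follows. ∎

## Appendix D. Proof of Lemma 6

We first prove an interpolation lemma. Its leave-one-out argument is modelled on the distance method for random matrices (Rudelson and Vershynin, 2008).

**Lemma 8.** *Let $S$ be a measurable subset of the ball $v_0+r\mathbb B$. Let $m\ge1$ be an integer, $\delta\in(0,1)$, and $\Lambda\ge\max\{1,\ s\operatorname{vol}(r\mathbb B)\sup_Sp\}$. Outside an event of probability at most $\delta$, the following holds. If $S$ contains at most $m^d/d!$ of the $v_j$, then for all values $|y_j|\le1$ there is a polynomial $I$ of degree at most $m$ with*
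$$
I(v_j)=y_j\quad(v_j\in S),\qquad|I(z)|\le\Big(\frac{C_d\Lambda}\delta\Big(1+\frac{|z-v_0|}r\Big)\Big)^m\quad(z\in\mathbb C^d).
$$

*Proof.* Fix $j$ and condition on the other frequencies. Suppose at most $m^d/d!$ of them lie in $S$. Since $\binom{m+d}d>m^d/d!$, some real polynomial $Q_j$ of degree at most $m$ vanishes at those in $S$ and has supremum norm one on $v_0+r\mathbb B$.

By Lemma 1, the set where $|Q_j|<(\delta/(4d\Lambda))^m$ occupies at most a fraction $\delta/\Lambda$ of this ball. The conditional probability that $v_j$ lies in both this set and $S$ is at most $\delta/s$.

After a union bound over $j$, take $I=\sum_{v_j\in S}y_jQ_j/Q_j(v_j)$. The sum has at most $m^d/d!\le e^m$ terms, and the second inequality of Lemma 1 gives the bound. ∎

*Proof of Lemma 6.* We build one factor for the frequencies near the origin and one for each dyadic shell around $\xi$. The constants $C$ in this proof do not depend on $A$ or on the radius $r_0$ chosen below. By (4), $s\le R^{\beta d}$.

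*Step 1: the central factor.* Let $S_0=\sqrt R\,\mathbb B$ and $m=\lceil(d!\,s)^{1/d}\rceil$. Apply Lemma 8 to $S_0$, with $\Lambda\le R^C$ and failure probability $1/R$. Its counting condition holds automatically.

The linear function $\ell(v)=v\cdot\xi/R^2$ satisfies $|\ell|\le R^{-1/2}$ on $S_0$. For a positive integer $K$, we can therefore interpolate $\ell^{Km}$ at the frequencies in $S_0$ by a polynomial $I$ with
$$
|I(\xi+z)|\le R^{-Km/2}R^{Cm}(1+|z|/R)^m.
$$
Here $C$ does not depend on $K$. Fix a constant $K$ for which the right side is at most $R^{-m}(1+|z|/R)^m$.

Write $\zeta=-z\cdot\xi/R^2$, so that $\ell(\xi+z)=1-\zeta$ and $|\zeta|\le|z|/R$. Let $h(\zeta)=\sum_{l=1}^{\lfloor\beta\rfloor}\zeta^l/l$. For all $\zeta\in\mathbb C$,
$$
\log|(1-\zeta)e^{h(\zeta)}|\le C|\zeta|^\beta,\qquad|h(\zeta)|\le C(1+|\zeta|^\beta).
$$
The first inequality is the usual estimate for a Weierstrass factor. For $|\zeta|\le\frac12$ its left side is $O(|\zeta|^{\lfloor\beta\rfloor+1})$, and otherwise it is at most $C|\zeta|^{\lfloor\beta\rfloor}$. Define
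$$
G_0(\xi+z)=\big((1-\zeta)^{Km}-I(\xi+z)\big)\,e^{Kmh(\zeta)}.
$$
This entire function vanishes at the frequencies in $S_0$, and $|G_0(\xi)|\ge1-R^{-m}\ge\frac12$. Since $mR^{-\beta}\le CA^{-\beta}$, for large $s$ we have
$$
|G_0(\xi+z)|\le\big(1+(C/R)^m\big)e^{Cm(|z|/R)^\beta}\le2\exp\big(CA^{-\beta}|z|^\beta\big). \tag{12}
$$

*Step 2: counting the remaining frequencies.* Fix $r_0\ge2$. For $r\in\{r_0,2r_0,4r_0,\dots\}$ let
$$
S_r=\{v:r\le|v-\xi|<2r\}\setminus S_0,
$$
and let $N_r$ be the number of frequencies in $S_r$. For both kernels there is $\kappa\in(0,(\beta-1)d]$ such that $\tau(|v|>\sqrt R)\le CR^{-\kappa}$.

If $r\le R/4$, then $S_r\subset\{|v|\ge R/2\}$, and (4) gives $\mathbb EN_r\le Cr^d$. If $r>R/4$, then $\mathbb EN_r\le CsR^{-\kappa}\le CR^{\beta d-\kappa}$. In both cases,
$$
\mathbb EN_r\le Cr^{\beta d-\kappa}.
$$
In both cases we may also take $\Lambda\le r^C$ in Lemma 8 for $S_r\subset\xi+2r\mathbb B$. This follows from (4) in the first case and from $s\le(4r)^{\beta d}$ in the second.

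Set $m_r=\lceil r^{\beta-\kappa/(2d)}\rceil$. Markov's inequality gives $\mathbb P(N_r>m_r^d/d!)\le Cr^{-\kappa/2}$. Apply Lemma 8 with degree $m_r$ and failure probability $1/r$, and sum over $r$. Outside an event of probability $C(r_0^{-\kappa/2}+r_0^{-1})$, on every shell all values of modulus at most one have an interpolant $I_r$ with
$$
|I_r(\xi+z)|\le\big(r^C(1+|z|/r)\big)^{m_r}\le\big(e(1+|z|/r)\big)^{M_r}.
$$
Here $M_r=\lceil Cm_r\log r\rceil$, with $C$ large enough that $M_r\ge\max\{m_r,\beta\}$.

*Step 3: the shell factors.* Let $I_r$ interpolate the values $(r/|v_j-\xi|)^{2M_r}\le1$ on $S_r$, and put
$$
G_r(\xi+z)=1-(z\cdot z/r^2)^{M_r}I_r(\xi+z).
$$
Then $G_r(\xi)=1$, and $G_r$ vanishes at the frequencies in $S_r$. With $u=|z|/r$,
$$
\log|G_r(\xi+z)|\le\log\Big(1+\big(eu^2(1+u)\big)^{M_r}\Big)\le CM_ru^\beta.
$$
Indeed, for $u\le\frac14$ the middle term is at most $u^{M_r}\le u^\beta$. For $u>\frac14$ it is at most $M_r\log(1+eu^2(1+u))\le CM_ru^\beta$. Summing over the finitely many occupied shells gives
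$$
\sum_r\log|G_r(\xi+z)|\le C|z|^\beta\sum_{r=r_0,2r_0,\dots}r^{-\kappa/(2d)}\log r. \tag{13}
$$

*Step 4: choice of constants.* Choose $r_0$ so that (13) is at most $\frac\eta2|z|^\beta$ and Step 2 fails with probability at most $\delta/3$. For large $s$ we have $r_0\le R/2$. By (4), the ball $\xi+r_0\mathbb B$ then contains a frequency with probability at most $Cr_0^d/A$.

Choose $A$ so that this probability is at most $\delta/3$ and $CA^{-\beta}\le\eta/2$ in (12). Step 1 fails with probability at most $1/R\le\delta/3$ for large $s$. On the remaining event, every frequency lies in $S_0$ or in some $S_r$. The function $G=G_0(\xi)^{-1}G_0\prod_rG_r$, with the product over occupied shells, has all the required properties. ∎

## Appendix E. Proof of Lemma 7

Let $m=\lceil(d!\,s)^{1/d}\rceil$. By (9) and boundedness of $p$, with probability $1-o(1)$ all frequencies satisfy $s^{-2}\le|v_j|\le W$.

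Apply Lemma 8 with $S=W\mathbb B$ and $\delta=s^{-2}$ to the sample. Apply it also to each of the $s$ samples obtained by reversing the signs of all frequencies but one. These samples have the same distribution, so all conclusions hold together with probability $1-o(1)$.

For each $j$ we obtain two polynomials equal to one at $v_j$. One vanishes at the points $v_i$ and the other at the points $-v_i$, for $i\ne j$. Let $L_j$ be their product with $(v+v_j)\cdot v_j/(2|v_j|^2)$. Then $L_j(v_j)=1$, and $L_j$ vanishes at all other points of $\{\pm v_1,\dots,\pm v_s\}$. Its degree is at most $3m$. By Cauchy's estimates on the unit polydisc, the absolute values of its coefficients sum to at most $s^{Cm}$.

Write $\tilde f=\sum_j(w_je^{iv_j\cdot x}+\bar w_je^{-iv_j\cdot x})$ and $V=2\sum_j|w_j|$. Then $\sup|\tilde f|\le V$ and
$$
w_j=\big(L_j(-i\nabla)\tilde f\big)(0). \tag{14}
$$
Let $T$ be the Taylor polynomial of $\tilde f$ at zero of degree $M=Km$, for an integer $K\ge3$. On $\mathbb B$, for large $s$,
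$$
|\tilde f-T|\le V\,\frac{W^{M+1}}{(M+1)!}\le Vs^{-M/(2d)}.
$$
Since $|\tilde f|\le1$ on half of $\mathbb B$, Lemma 1 gives $\sup_{\mathbb B}|T|\le(8d)^M(1+Vs^{-M/(2d)})$.

The derivatives of $\tilde f$ at zero of order at most $3m$ agree with those of $T$. By Lemma 1 and Cauchy's estimates, they are at most $(3m)!\,C^M\sup_{\mathbb B}|T|$. Substituting into (14) and summing over $j$ yields
$$
V\le s^{C_0m}C^{Km}\big(1+Vs^{-Km/(2d)}\big),
$$
where $C_0$ and $C$ do not depend on $K$. Fix $K\ge\max\{3,2d(C_0+1)\}$. For large $s$, the coefficient of $V$ on the right is at most $(C^K/s)^m\le\frac12$. Therefore $V\le2s^{C_0m}C^{Km}\le\exp(Cs^{1/d}\log s)$. ∎
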